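\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\sloppy

\title{Equivariant Complementary Slackness and Self-Normalizing Sylow Subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bludov recently proved a Komiya-type covering theorem for centrally
symmetric simplicial polytopes in which the labels of opposite vertices may
be exchanged. He deduced a complementary slackness theorem and indicated
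analogues for cyclic groups of prime power order. We determine all finite
groups $G$ for which the two theorems hold in every representation, when the
exchanges are replaced by an equivariant permutation of the vertices that
preserves each orbit.

Suppose first that no edge joins two vertices of one orbit, as is automatic
in the antipodal case. Then the theorems hold if and only if $G$ has a
self-normalizing Sylow subgroup. In particular, they hold for every
symmetric group and fail for $A_5$ and $\Z_6$. For arbitrary invariant
simplicial polytopes they hold if and only if $|G|$ is a prime power. In
both settings there are counterexamples consisting of unperturbed linear
inequalities. When continuous perturbations are allowed, the least dimension
of the polytope in a counterexample, over all groups, is four.
\end{abstract}

\section{Introduction}

Komiya's theorem \cite{Komiya} extends the Knaster--Kuratowski--Mazurkiewicz
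lemma from simplices to polytopes. Bludov \cite{Bludov} showed that, for a
centrally symmetric simplicial polytope, a theorem of this kind survives any
exchange of opposite labels. We recall his result. Write $X(P)$ for the
vertex set of a polytope $P$, and call a set of vectors \emph{balanced} if
its convex hull contains $0$.

\begin{theorem}[Antipodal relabeling {\cite[Theorem~8]{Bludov}}]
\label{Antipodal}
Let $P=-P$ be a full-dimensional simplicial polytope in $\R^d$, and let the
permutation $T$ of $X(P)$ fix or exchange each pair of opposite vertices.
Let $(F_v)_{v\in X(P)}$ be a closed cover of the unit ball $B^d$ such that
\begin{equation}\label{Boundary}
 u\in F_v\cap S^{d-1}\quad\Longrightarrow\quad
 \ip vu=\max_{w\in X(P)}\ip wu .
\end{equation}
Then there is $I\subseteq X(P)$ such that
\begin{equation}\label{Conclusion}
 T(I)\text{ is balanced},\qquad
 \operatorname{int}(B^d)\cap\bigcap_{v\in I}F_v\neq\emptyset .
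\end{equation}
\end{theorem}

We have replaced the variable of \cite{Bludov} by its negative, and we keep
this convention below. Theorem~\ref{Antipodal} has a precursor in the work
of Bludov and Musin on games with threats \cite[Theorem~2.6]{BludovMusin},
and it yields an antipodal complementary slackness theorem
\cite[Theorem~5]{Bludov}. Its proof combines the degree theory of covers
\cite{Musin,BludovBalanced} with the Borsuk--Ulam theorem. In his concluding
section, Bludov indicates that there are analogues for the cyclic groups
$\Z_{p^k}$. We ask how far the class of groups can be enlarged.

Earlier results point to prime powers as the limit. A finite group is a
$p$-group if and only if all equivariant self-maps of its fixed-point-free
representation spheres have nonzero degree; see Marzantowicz
\cite{Marzantowicz} and Bartsch \cite{Bartsch}. Avvakumov and Karasev
\cite{AK} proved that envy-free division of a segment with possibly empty
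pieces is always possible exactly when the number of players is a prime
power. Avvakumov and Kudrya \cite{AKu} constructed $S_n$-equivariant
self-maps of $\partial\Delta^{n-1}$ of degree zero whenever $n$ is neither a
prime power nor twice a prime power; see also Crabb \cite{Crabb}. These
results concern continuous maps. A permutation of labels within orbits is
much more rigid, and we show that it can lead to a different answer.

Throughout, $G$ is a nontrivial finite group acting orthogonally on a
Euclidean space $V$ of dimension $d\geq2$. We write $G_x$ for the stabilizer
of $x$, and $V^H$ and $N(H)$ for the fixed subspace and the normalizer of a
subgroup $H$. The subgroup is \emph{self-normalizing} if $N(H)=H$.

\begin{definition}[Relabelings]
A \emph{$G$-polytope} is a $G$-invariant simplicial polytope $P\subset V$
with $0$ in its interior. It is \emph{separated} if no edge joins two
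vertices of one orbit. A \emph{relabeling} is a permutation $T$ of $X(P)$
such that
\[
 T(gv)=gT(v),\qquad Tv\in Gv\qquad(g\in G,\ v\in X(P)).
\]
We call $(P,T)$ a \emph{pair}, and a \emph{separated pair} if $P$ is
separated. The pair has the \emph{covering property} if every closed cover
of the unit ball satisfying \eqref{Boundary} admits a set $I$ satisfying
\eqref{Conclusion}.
\end{definition}

For example, the barycentric subdivision of any invariant polytope is
separated. If $G$ is abelian, a relabeling applies to each orbit a group
element of its own.

\begin{definition}[Dominated data and complementary solutions]
\emph{Dominated data} for $(P,T)$ are continuous functions
$f_{v,w}:V\to\R$, one for each $v\in X(P)$ and $w\in Gv$, such that
\[
 f_{v,w}(y)=o(\|y\|)\quad(\|y\|\to\infty),\qquad f_{v,w}\leq f_{Tw,w}.
\]
They define the constraints
\[
 t\geq\phi_v(y):=\max_{w\in Gv}\bigl(f_{v,w}(y)+\ip wy\bigr)
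 \qquad(v\in X(P)).
\]
A \emph{complementary solution} consists of a point $(y,t)$ satisfying all
constraints and coefficients $\lambda_v\geq0$ with
\[
 \sum_v\lambda_v=1,\qquad\sum_v\lambda_vv=0,\qquad
 \lambda_v>0\Longrightarrow t=\phi_v(y).
\]
\end{definition}

For the antipodal action of $\Z_2$, every $G$-polytope is separated, the
relabelings are those of Theorem~\ref{Antipodal}, and the inequalities
$f_{v,w}\leq f_{Tw,w}$ are the complementary dominance condition of
\cite{Bludov}. The existence of a complementary solution is then
\cite[Theorem~5]{Bludov}. As in that paper, neither the covers nor the data
need be symmetric. If the data are constant, each constraint is a finite
system of linear inequalities.

\begin{theorem}[Separated polytopes]
\label{Main}
The following conditions on $G$ are equivalent.
\begin{enumerate}
\item Some Sylow subgroup of $G$ is self-normalizing.
\item Every separated pair, in every $V$, has the covering property.
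\item For every separated pair, in every $V$, all dominated data have a
complementary solution.
\item For every separated pair, in every $V$ with $V^G=0$, all constant
dominated data have a complementary solution.
\end{enumerate}
\end{theorem}

A cyclic group satisfies the first condition only if its order is a prime
power, so the range indicated in \cite{Bludov} is optimal among cyclic
groups. On the other hand, the Sylow $2$-subgroups of $S_n$ are
self-normalizing \cite{Weisner}. Thus the four conditions hold for $S_n$ for
\emph{every} $n\geq2$, despite the maps of degree zero in \cite{AKu}. They
fail for the subgroups $\Z_6$ and $A_5$ of $S_5$; the Sylow normalizers of
$A_5$ have orders $12$, $6$ and $10$.

The next theorem shows that separation is needed for every group that is not
a $p$-group.

\begin{theorem}[Arbitrary simplicial polytopes]
\label{General}
If the word ``separated'' is deleted, each of conditions 2--4 of
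Theorem~\ref{Main} is equivalent to $|G|$ being a prime power.
\end{theorem}

We also treat individual representations. Put
\[
 \nu(V)=\gcd\{\,|Gx|:x\in V,\ N(G_x)\neq G_x\,\},
\]
with $\gcd\emptyset=0$. The degree of a pair is defined in
Section~\ref{sec:Prelim} from the piecewise linear extension of $T$.

\begin{theorem}[A fixed representation]
\label{Fixed}
\leavevmode
\begin{enumerate}
\item Suppose that $\dim V^H-\dim V^{N(H)}\neq1$ for every stabilizer
$H=G_x$, as is the case if $V$ is a complex representation or $|G|$ is odd.
Then all separated pairs in $V$ have the covering property if and only if
$\nu(V)\neq1$. If, in addition, some element acts with order at least $3$,
then the set of degrees of separated pairs in $V$ is $1+\nu(V)\Z$.
\item Suppose that $G$ is nilpotent and $V^G=0$. Then all pairs in $V$ have
the covering property if and only if $\dim V^S\leq1$ for some Sylow
subgroup $S$.
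\item If $d\leq3$, then all pairs in $V$ have the covering property.
\end{enumerate}
In the negative cases of the first two assertions, some separated pair in
$V$ has bounded dominated data without a complementary solution.
\end{theorem}

In particular, let $a,b>1$ be coprime, and let a generator of $\Z_{ab}$ act
on $\CC^2$ by $\operatorname{diag}(e^{2\pi i/a},e^{2\pi i/b})$. Then
$\nu(\CC^2)=1$. Hence every cyclic group whose order is not a prime power
has a counterexample with $d=4$, and none with $d<4$.

The positive results rest on the classical congruence principle for
equivariant degrees \cite{KB}, and their prime power case is the one
anticipated in \cite{Bludov}. Changing a degree by a modification along one
orbit is also a known method; see \cite[Lemma~3.1]{AKu}. The new points are
to decide at which orbits a relabeling can make such a modification, and to
convert the resulting examples into linear ones.

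Section~\ref{sec:Prelim} collects the tools. Section~\ref{sec:Fixed}
constructs relabelings of prescribed degree and proves Theorem~\ref{Fixed}.
Section~\ref{sec:Linear} passes to constant data, and
Section~\ref{sec:Main} completes the proofs of Theorems~\ref{Main}
and~\ref{General}.

\section{Topological preliminaries}
\label{sec:Prelim}

For a polytope $P$ with $0$ in its interior, put
$h_P(y)=\max_{v\in X(P)}\ip vy$ and $P^\circ=\{y:h_P(y)\leq1\}$. The
\emph{fan} of $P$ consists of the cones over its proper faces. The
\emph{free sum} of $P$ and $Q$ is
$P\oplus Q=\conv(P\times\{0\}\cup\{0\}\times Q)$. Its fan is the product of
the two fans. A free sum of $G$-polytopes is a $G$-polytope, and it is
separated if both summands are. In a finite family of functions, an index is
\emph{active} at $y$ if its function attains the maximum of the family
at $y$.

\begin{definition}[Degree of a pair]
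Let $L:V\to V$ be linear on each cone of the fan of $P$, with $Lv=Tv$ for
$v\in X(P)$, and put $L_\varepsilon=L+\varepsilon\operatorname{id}$. The
\emph{degree} $\deg(P,T)$ is the degree of $L_\varepsilon$ as a self-map of
$V\setminus\{0\}$, for small $\varepsilon>0$. The pair is
\emph{nondegenerate} if $L$ vanishes only at $0$. In that case
$\deg(P,T)=\deg L$.
\end{definition}

The degree is well defined. Indeed, for a facet with vertices
$v_1,\ldots,v_d$, the polynomial
$\det(Tv_1+\varepsilon v_1,\ldots,Tv_d+\varepsilon v_d)$ has nonzero leading
coefficient, so it has no small positive roots. Antipodal pairs are always
nondegenerate, but other pairs need not be. For instance, rotating one of
the two $\Z_3$-orbits of vertices of a regular hexagon gives opposite labels
to the ends of an edge.

The next two lemmas adapt the degree arguments of
\cite{Musin,BludovBalanced,Bludov}.

\begin{lemma}
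\label{Criterion}
A pair of nonzero degree has the covering property. For a pair with the
covering property, all dominated data have a complementary solution.
\end{lemma}

\begin{proof}
Let $(F_v)$ satisfy \eqref{Boundary}. Replace the sets by small open
neighborhoods, so that no new subfamily acquires a common point, either in
$B^d$ or in $S^{d-1}$, and so that $\ip vu>0$ for all $u\in S^{d-1}$ in the
neighborhood of $F_v$. Let $(\beta_v)$ be a subordinate partition of unity.
The map $\rho=\sum_v\beta_vv$ sends $S^{d-1}$ to $\partial P$, with degree
$1$ because $\ip{\rho(u)}u>0$. The map $\sum_v\beta_v(Tv+\varepsilon v)$
equals $L_\varepsilon\circ\rho$ on the sphere, so it has a zero in the ball.

This gives a set $I$ such that $\bigcap_{v\in I}F_v\neq\emptyset$ and
$\{Tv+\varepsilon v:v\in I\}$ is balanced. Since $L_\varepsilon$ has no zero
on $\partial P$, the set $I$ lies in no proper face. By \eqref{Boundary},
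the intersection misses the sphere. Some $I$ occurs for arbitrarily small
$\varepsilon$, and it satisfies \eqref{Conclusion}.

Given dominated data, put $\psi_w(y)=f_{Tw,w}(y)+\ip wy$. Then
$\max_w\psi_w=\max_v\phi_v$ and $\psi_w\leq\phi_{Tw}$. Thus, if $w$ is
active for $(\psi_w)$, then $Tw$ is active for $(\phi_v)$. Let $F_w$ be the
closure of the set of points $y/(1+\|y\|)$ such that $\psi_w$ is active at
$y$. Dividing $\psi_w(y)\geq\psi_v(y)$ by $\|y\|\to\infty$ gives
\eqref{Boundary}. The covering property now provides a point $y$ at which a
set $I$ with balanced $T(I)$ is active. Take $t=\max_v\phi_v(y)$ and
coefficients supported on $T(I)$.
\end{proof}

Call bounded continuous functions $(r_w)_{w\in X(P)}$ \emph{obstructing} if
$T(I(y))$ is unbalanced for every $y\in V$, where $I(y)$ is the set of
active indices of the family $r_w(y)+\ip wy$. Such functions give dominated
data
\begin{equation}\label{Data}
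 f_{Tw,w}=r_w,\qquad f_{v,w}=r_w-1\quad(v\neq Tw).
\end{equation}
The active set of $(\phi_v)$ at $y$ is then exactly $T(I(y))$, so these data
have no complementary solution.

\begin{lemma}
\label{Field}
Let $(P,T)$ be nondegenerate of degree zero. Then there is a continuous map
$\theta:V\to S^{d-1}$ such that, for $v\in X(P)$,
\begin{equation}\label{Theta}
 \ip vy=h_P(y)\geq1\quad\Longrightarrow\quad\ip{\theta(y)}{Tv}>0.
\end{equation}
Moreover, $(P,T)$ has obstructing functions.
\end{lemma}

\begin{proof}
For $y\in\partial P^\circ$, the vertices with $\ip vy=1$ span a proper face.
Their labels $Tv$ are unbalanced, so some vector has positive scalar product
with all of them. The same vector works near $y$. A partition of unity and
normalization give $\theta$ on $\partial P^\circ$.

Construct $\rho:\partial P^\circ\to\partial P$ as in the preceding proof,
from sufficiently small neighborhoods of the facets of $P^\circ$. Then
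$\ip{\rho(y)}y>0$ and $\ip{\theta(y)}{L\rho(y)}>0$. Hence $\theta$ has
degree $\deg L=0$, and by Hopf's theorem it extends over $P^\circ$. Outside
$P^\circ$, extend it to be constant along rays.

Put $r_v(y)=C\max\{0,\ip{\theta(y)}{Tv}\}$ with $C$ large. Suppose that
$\ip{\theta(y)}{Tv}\leq0$. If $y\notin P^\circ$, then $v$ is inactive by
\eqref{Theta}. If $y\in P^\circ$, it is inactive by the choice of $C$, since
$P^\circ$ is compact and $\max_w\ip{\theta(y)}{Tw}=h_P(\theta(y))$ has a
positive lower bound. Thus $\theta(y)$ separates $T(I(y))$ from $0$.
\end{proof}

We include a proof of the form of the congruence principle that we need.

\begin{lemma}[Congruence principle]
\label{Congruence}
Let a finite group act simplicially on a triangulated sphere $K$ of
dimension $d-1\geq1$, so that an element preserving a simplex fixes it
pointwise. Let $f:K\to K$ be a continuous equivariant map that is the
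identity on an invariant subcomplex $K_0$. If $m$ divides the size of the
orbit of every simplex outside $K_0$, then $\deg f\in1+m\Z$.
\end{lemma}

\begin{proof}
By equivariant cellular approximation \cite[Section~II.2]{tomDieck}, $f$ is
equivariantly homotopic, relative to $K_0$, to a cellular map. Let
$c_\sigma$ be the diagonal entries of its chain map. They are constant on
orbits and equal $1$ on $K_0$. The Hopf trace formula, applied to this map
and to the identity, gives
\[
 (-1)^{d-1}(\deg f-1)
 =\sum_{\sigma\notin K_0}(-1)^{\dim\sigma}(c_\sigma-1)\in m\Z.\qedhere
\]
\end{proof}

\begin{lemma}
\label{Nonzero}
Let $(P,T)$ be a pair in $V$.
\begin{enumerate}
\item If $P$ is separated, then $\deg(P,T)\in1+\nu(V)\Z$.
\item Let $S$ be a $p$-subgroup of $G$ such that either $V^S=V^G$ or $V^S$
is a $G$-invariant line. Then $\deg(P,T)\equiv\pm1\pmod p$.
\end{enumerate}
\end{lemma}

\begin{proof}
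Let $f:\partial P\to\partial P$ be $L_\varepsilon$ followed by radial
projection. This map is equivariant.

For the first assertion, let $K_0$ consist of the proper faces whose
vertices are all fixed by $T$. Then $f$ is the identity on $K_0$. Any other
face $\sigma$ has a vertex $v$ with $Tv=gv\neq v$. Equivariance gives
$G_v=G_{Tv}=gG_vg^{-1}$, so $g\in N(G_v)\setminus G_v$ and $\nu(V)$ divides
$|Gv|$. Since $P$ is separated, an element preserving a proper face fixes
each of its vertices. Hence $|Gv|$ divides the size of the orbit of
$\sigma$, and Lemma~\ref{Congruence} applies.

For the second assertion, we use Lemma~\ref{Congruence} for the group $S$,
the barycentric subdivision of $\partial P$, the subcomplex
$K_0=\partial P\cap V^S$, and $m=p$. The barycentric coordinates in
$\partial P$ of a $G$-fixed point are constant on each orbit of vertices,
and $T$ permutes that orbit. So $f$ fixes the point. This settles the case
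$V^S=V^G$. Otherwise, some element of $G$ reverses the line $V^S$. Then
$K_0=\{x,-x\}$, and $f$ fixes or exchanges these two points (compare
\cite{Crabb}). If it exchanges them, use $-L_\varepsilon$ in place of
$L_\varepsilon$. This changes the degree at most by a sign.
\end{proof}

Finally, we recall stellar subdivisions \cite{ES}. Let $P$ be an invariant
polytope with $0$ in its interior, and let $x\in\partial P$ not be a vertex.
Suppose that
\begin{equation}\label{Star}
 \text{no cone of the fan of $P$ contains two distinct points of $Gx$.}
\end{equation}
For small $\varepsilon>0$, the point $(1+\varepsilon)x$ lies beyond the
facets containing $x$ and beneath all others. The fan of the invariant
polytope $\conv(P\cup(1+\varepsilon)Gx)$ is therefore the stellar
subdivision of the fan of $P$ along the rays through $Gx$. We call this
\emph{subdividing at $x$}; only the ray through $x$ matters. The operation
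preserves simpliciality. If $P$ is a separated $G$-polytope, then
\eqref{Star} holds for every $x$, and the new polytope is separated because
no two new vertices are adjacent.

\begin{lemma}
\label{Fine}
Given finitely many subspaces and finitely many distinct rays in $V$, there
is a separated $G$-polytope in whose fan each given subspace is a union of
cones and no cone contains two given rays.
\end{lemma}

\begin{proof}
Choose a finite invariant spanning set $W\subset V$ such that each given
subspace is an intersection of hyperplanes $w^\perp$, $w\in W$. The fan of
$P_0=\{x:\sum_{w\in W}|\ip wx|\leq1\}$ is the fan of this hyperplane
arrangement. A barycentric subdivision is obtained by subdividing at the
orbits of barycenters in order of decreasing dimension, and \eqref{Star}
holds at each step. Hence each iterated barycentric subdivision of
$\partial P_0$ spans the fan of a $G$-polytope. This polytope is separated,
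since adjacent vertices correspond to faces of different dimensions. The
mesh tends to zero, which gives the last requirement.
\end{proof}

\section{Proof of Theorem~\ref{Fixed}}
\label{sec:Fixed}

A two-dimensional subspace $U\subseteq V$ is a \emph{rotation plane of order
$q\geq2$} if some $g\in G$ preserves $U$ and acts on it as a rotation of
order $q$. Write $m(U)=|G:H|$, where $H$ is the pointwise stabilizer of $U$.
We change the degree by letting the labels wind around such a plane along
one edge.

\begin{lemma}[Winding along an edge]
\label{Winding}
Let $(P,T)$ be nondegenerate, and let $e$ be an edge of $P$ spanning a
rotation plane $U$ of order $q$, with pointwise stabilizer $H$. Suppose that
\begin{enumerate}
\item[(i)] $T$ fixes all vertices of all proper faces containing $e$;
\item[(ii)] no proper face contains both $e$ and $\gamma e$ with
$\gamma\notin H$.
\end{enumerate}
Let $k\neq0$ be an integer, with $k>0$ if $q=2$. Then subdividing at
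suitable points of $e$ and extending $T$ gives a nondegenerate pair
$(P',T')$ with
\[
 \deg(P',T')=\deg(P,T)-k\,m(U).
\]
If $P$ is separated, then (ii) is automatic and $P'$ is separated.
\end{lemma}

\begin{proof}
Write $e=[a,b]$ and orient $U$ by the basis $(a,b)$. Let $g\in G$ act on $U$
as the rotation through $-2\pi\operatorname{sgn}(k)/q$. It normalizes $H$.
Put $n=|k|q$, and choose relative interior points $u_0,\ldots,u_n$ of $e$,
ordered from $a$ to $b$, with consecutive angles less than $\pi/3$. By (ii),
they lie in distinct orbits, have stabilizer $H$, and satisfy \eqref{Star}
for the fan of $P$ and hence for every refinement of it. Subdivide at them
in turn, and use the same names for the new vertices. Keep $T$ on the old
vertices and put
\[
 T'(\gamma u_j)=\gamma g^ju_j\qquad(\gamma\in G).
\]
This is a well-defined relabeling because $g\in N(H)$. It fixes $u_0$ and
$u_n$. Let $L'$ be its piecewise linear extension.

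If the angle from $u_j$ to $u_{j+1}$ is $\vartheta$, then the angle from
$T'u_j$ to $T'u_{j+1}$ is
$\vartheta-2\pi\operatorname{sgn}(k)/q\in(-\pi,\pi)$. Thus $L'|_e$ is a path
in $U\setminus\{0\}$ from $a$ to $b$, and its total angle is that of $e$
minus $2\pi k$.

The maps $L$ and $L'$ differ only on the cones over facets containing a
translate of $e$. There are $m(U)$ translates, and by (ii) no facet contains
two of them. A point in a cone over a facet containing $e$ is uniquely of
the form $u+z$, where $u$ lies in the cone over $e$ and $z$ lies in the cone
over the link of $e$. By (i),
\[
 L(u+z)=u+z,\qquad L'(u+z)=L'(u)+z.
\]
The projection $V\to V/U$ maps the cone over the link bijectively onto
$V/U$. Hence $L'(u+z)=0$ forces $z=0$ and then $u=0$, so the new pair is
nondegenerate.

Now count with signs the preimages $u+z$ of a generic point $w$. The
component $z$ is determined by $w$, and the equation becomes $L'(u)=w-z$ in
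$U$. The Jacobian is block triangular, with the identity on $V/U$. By the
computation of the total angle, the signed count for $L'$ is that for $L$
minus $k$. By equivariance, each translate of $e$ contributes the same
change. The last assertion follows from the remarks after \eqref{Star}.
\end{proof}

\begin{lemma}
\label{Realization}
Let $U_0,\ldots,U_s$ be rotation planes in $V$, with $U_0$ of order at least
$3$, and put $m=\gcd(m(U_0),\ldots,m(U_s))$. Then every element of $1+m\Z$
is the degree of a nondegenerate separated pair in $V$.
\end{lemma}

\begin{proof}
Choose unit vectors $x_i\in U_i$ in distinct orbits. Apply Lemma~\ref{Fine}
to the planes $U_i$ and to the rays through all points of these orbits. We
obtain a separated polytope with edges $e_i\subset U_i$ whose cones contain
$x_i$. No proper face contains translates of both $e_i$ and $e_j$ for
$i\neq j$. So, starting with $T=\operatorname{id}$, we can apply
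Lemma~\ref{Winding} to these edges one after another, and condition (i)
remains true for the edges not yet used. This realizes every number
\[
 1-\sum_{i=0}^sk_i\,m(U_i),\qquad k_0\in\Z,\quad k_1,\ldots,k_s\geq0.
\]
The sign restriction is harmless: we can add a multiple of $m(U_0)$ to $k_i$
and compensate in $k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Fixed}]
By Lemmas~\ref{Criterion} and~\ref{Field}, it suffices in each positive case
to show that the degree is nonzero, and in each negative case to find a
nondegenerate separated pair of degree zero.

\medskip
\noindent\textbf{Part 1.}
If $\nu(V)\neq1$, the degree is nonzero by Lemma~\ref{Nonzero}.

Let $H=G_x$ with $N(H)\neq H$. The group $N(H)/H$ acts faithfully on $V^H$.
If all its nonidentity elements acted as reflections, it would have order
two and $V^{N(H)}$ would be a hyperplane in $V^H$, contrary to the
hypothesis. So some element acts neither as the identity nor as a
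reflection, and $V^H$ contains a rotation plane $U$. The number $m(U)$
divides $|G:H|$. Choosing one plane for each such $H$, we get planes for
which the greatest common divisor of the numbers $m(U)$ divides $\nu(V)$.

An element acting with order at least $3$ has a nonreal eigenvalue, and so
provides a plane $U_0$ as in Lemma~\ref{Realization}. That lemma and
Lemma~\ref{Nonzero} then show that the set of degrees is $1+\nu(V)\Z$. If
$\nu(V)=1$, some orbit has odd size greater than $1$. Hence such an element
exists, and degree zero is attained.

\medskip
\noindent\textbf{Part 2.}
Each Sylow subgroup $S$ is normal, so $V^S$ is invariant. If
$\dim V^S\leq1$, apply the second assertion of Lemma~\ref{Nonzero}.

Suppose that $\dim V^S\geq2$ for every $S$. The group $G$ acts on $V^S$
without nonzero fixed vectors, so its image is neither trivial nor generated
by one reflection. As in Part~1, $V^S$ contains a rotation plane $U$, and
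$m(U)$ divides $|G:S|$. These indices have greatest common divisor $1$.
Since $m(U)>1$ for each rotation plane, one of the numbers $m(U)$ is odd and
greater than $1$. Hence some element acts with order at least $3$, and
Lemma~\ref{Realization} gives degree zero.

\medskip
\noindent\textbf{Part 3.}
Replace $G$ by its image in $O(V)$. We find a subgroup $S$ as in the second
assertion of Lemma~\ref{Nonzero}. If $|G|$ is a power of $2$, take $S=G$.
Otherwise, let $S$ have odd prime order. For $d=2$ we have $V^S=0$. If $d=3$
and $V$ is reducible, then $V$ has an invariant line, which is the axis
$V^S$. If $d=3$ and $V$ is irreducible, then $\{\det(g)g:g\in G\}$ is the
rotation group of a regular polyhedron. Its commutator subgroup is that of
$G$ and contains a Klein four-group without nonzero fixed vectors. Take this
group as $S$ instead.
\end{proof}

\begin{remark}
For $\Z_6$ acting on $\CC^2$ by $\operatorname{diag}(-1,e^{2\pi i/3})$, the
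two coordinate axes are rotation planes with $m(U)=2$ and $m(U)=3$. Taking
$k=2$ in the first and $k=-1$ in the second gives degree $1-4+3=0$.
\end{remark}

\section{Counterexamples with constant data}
\label{sec:Linear}

With constant data, the label of an affine function must lie in the orbit of
its gradient. We escape this restriction by enlarging the representation.
Modulo a suitable noninvariant subspace, the classes of $x$ and $gx$ can be
prescribed independently. This allows us to imitate the map $\theta$ of
Lemma~\ref{Field} on the cells of a Voronoi diagram. A second enlargement
turns all the gradients into vertices.

\begin{theorem}
\label{Linear}
Let $(P,T)$ be a nondegenerate pair of degree zero in $V$, where $V^G=0$.
Then there is a pair $(\widehat P,\widehat T)$ with constant obstructing
functions, in a representation of dimension $(2|G|-1)d$ without nonzero
fixed vectors. If $P$ is separated, so is $\widehat P$.
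\end{theorem}

\begin{proof}
By Lemma~\ref{Nonzero}, $|G|$ is not a prime power. Choose $g\in G$ of prime
order and $g'\notin\langle g\rangle$. Let $Y$ be the space of functions
$\eta:G\to V$ with zero sum, with the action
$(\gamma\eta)(s)=\eta(\gamma^{-1}s)$. This action is faithful, $Y^G=0$, and
$g$ fixes a nonzero vector. Define linear maps $A:Y\to V$ and $E:V\to Y$ as
follows: $A\eta=\eta(g)$, and $Ew$ takes the value $w$ at $1$, the value
$-w$ at $g'$, and $0$ elsewhere. Then
\begin{equation}\label{AE}
 AEw=0,\qquad A(gEw)=w\qquad(w\in V).
\end{equation}
By Lemma~\ref{Fine}, there is a separated $G$-polytope $Q\subset Y$ with a
vertex $o$ fixed by $g$. Scale it so that $AQ\subseteq\frac13P$. Put
$V'=V\oplus Y$ and $P'=P\oplus2Q$.

\medskip
\noindent\textbf{Step 1: A linear system with interior gradients.}
Let $\theta$ be as in Lemma~\ref{Field}. Choose $r>0$ such that
$\ip{\theta(\xi)}{\theta(\xi')}>0$ whenever $\xi,\xi'\in3P^\circ$ and
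$\|\xi-\xi'\|\leq2r$. Choose finitely many $\xi_j\in3P^\circ$ so that every
point of $3P^\circ$ is within distance $r$ of one of them, and put
$w_j=g\xi_j-\theta(\xi_j)$.

For $(\xi,\eta)\in V'$, write $\zeta=A^*\xi+\eta$. We consider four types of
points $x\in V'$, each with a label $\ell(x)$ and an affine function
$\psi_x=\ip x\cdot+b_x$:
\[
\begin{array}{clll}
 &x&\ell(x)&\psi_x(\xi,\eta)\\[2pt]\hline\\[-10pt]
 \text{(a)}&(v,0)&(Tv,0)&\ip v\xi-1\\[2pt]
 \text{(b)}&(0,2q)&x&2\ip q\eta-M\\[2pt]
 \text{(c)}&(Aq,q)&x&\ip q\zeta\\[2pt]
 \text{(d)}&\delta(\xi_j,Ew_j)&gx&
 \tau+\delta\bigl(\ip{\xi_j}\xi-\tfrac12\|\xi_j\|^2+\ip{Ew_j}\zeta\bigr).
\end{array}
\]
Here $v\in X(P)$ and $q\in X(Q)$. In (d) we used $AE=0$, which gives
$\ip{Ew_j}\zeta=\ip{Ew_j}\eta$. The positive parameters $\tau,\delta,M$ are
chosen below. The points (a) and (b) are the vertices of $P'$. The points
(c) are interior to $P'$, since $\frac13+\frac12<1$. We shall arrange that
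\begin{equation}\label{Unbalanced}
 \text{at every point of $V'$, the labels of the active indices are
 unbalanced.}
\end{equation}

Fix $(\xi,\eta)$ and put $t=\max_x\psi_x(\xi,\eta)$. Types (a) and (c) give
\[
 h_P(\xi)\leq1+t,\qquad0\leq h_Q(\zeta)\leq t.
\]
Hence there is $C>0$, independent of the point and of $\tau,\delta,M$, such
that $|\ip{Ew_j}\zeta|\leq Ct$ and the expression in parentheses in (d) has
absolute value at most $C(1+t)$. Choose $\tau\leq\min\{1,r^2/(4C)\}$. Choose
$\delta\leq\tau/(4C)$ so small that the points (d) are interior to $P'$.
Choose $M$ so large that the functions (b) are negative whenever
$\xi\in3P^\circ$ and $\zeta\in2Q^\circ$. Then type (b) can be active only
if $t>2$.

Every function (d) differs from $\tau$ by at most $\tau(1+t)/4$. This rules
out $t=0$, so $t>0$. Suppose that an index $j$ of type (d) is active. Then
$t\leq5\tau/4+t/4$, so $t<2\tau\leq2$. Thus $\xi\in3P^\circ$ and
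$|\ip{Ew_i}\zeta|\leq r^2/2$ for every $i$. Comparing $j$ with an index $i$
for which $\|\xi-\xi_i\|\leq r$ gives $\|\xi-\xi_j\|^2\leq3r^2$. Therefore
\begin{equation}\label{ActiveD}
 \ip{\theta(\xi)}{\theta(\xi_j)}>0.
\end{equation}
If an index $v$ of type (a) is active, then $\ip v\xi=h_P(\xi)=1+t$, and
\eqref{Theta} gives
\begin{equation}\label{ActiveA}
 \ip{\theta(\xi)}{Tv}>0.
\end{equation}
Now suppose that a convex combination of active labels is zero.

\smallskip
\noindent\textit{Case 1: No index of type (b) is active.}
Apply the linear map $\pi:V'\to V$, $\pi(u,z)=u-Az$. It sends the labels (a)
to $Tv$ and the labels (c) to $0$. By \eqref{AE}, it sends the labels (d) to
\[
 \delta(g\xi_j-w_j)=\delta\,\theta(\xi_j).
\]
By \eqref{ActiveD} and \eqref{ActiveA}, all the weight is on type (c). But
each active label of type (c) has scalar product $t>0$ with $(\xi,\eta)$, a
contradiction.

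\smallskip
\noindent\textit{Case 2: Some index of type (b) is active.}
Then $t>2$, so type (d) is inactive. Active indices of type (b) satisfy
$\ip q\eta>0$. So do active indices of type (c), because
\[
 \ip q\eta=t-\ip{Aq}\xi\geq t-(1+t)/3>0.
\]
Taking the scalar product with $(0,\eta)$ shows that all the weight is on
type (a). This contradicts \eqref{ActiveA} and proves \eqref{Unbalanced}.

\medskip
\noindent\textbf{Step 2: Stability.}
Let $Z$ be the indexed family of points of types (c) and (d). Their labels
are $\ell(x)=g_xx$ with $g_x\in\{1,g\}$. We claim that \eqref{Unbalanced}
persists if the points of $Z$ are moved slightly, with $g_x$ and $b_x$
unchanged.

Otherwise, some fixed index set $I$ is active at a point $y_n$, and has
balanced labels, for each member of a sequence of configurations converging
to the given one. Its labels are balanced in the limit. If $(y_n)$ has a
convergent subsequence, this contradicts \eqref{Unbalanced}. If not, pass to
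a subsequence with $y_n/\|y_n\|\to u$. The points indexed by $I$ then
maximize $\ip\cdot u$ over $P'$, so they are vertices of a proper face of
$P'$. That face is a join of faces of $P$ and $2Q$, and its labels are
unbalanced because $(P,T)$ is nondegenerate. This proves the claim.

We may therefore assume that the rays through the points of $Z$ lie in
pairwise distinct orbits, and that the $Y$-component of each point of $Z$ is
interior to the cone over a facet of $Q$. Facets of $Q$ have trivial
stabilizers, since $Q$ is separated and $Y$ is faithful.

\medskip
\noindent\textbf{Step 3: Turning the gradients into vertices.}
Put $\widehat V=V'\oplus Y$ and $R=P'\oplus Q$. From now on, regard $o$ as a
vertex of the last summand, and write $w=(w',w'')$ for vectors of
$\widehat V$. For $x\in Z$, the ray from $o$ through the interior point
$(x,0)$ leaves $R$ at a point
\[
 \bar x=(\alpha x,(1-\alpha)o),\qquad\alpha>1.
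\]
Subdivide $R$ at these points one after another. The rays through them lie
in distinct orbits and contain no vertices of $R$. Condition \eqref{Star}
holds at each step. Indeed, the $|G|$ translates of $\bar x$ have their
middle components in the interiors of distinct maximal cones of the fan of
$Q$, whereas each cone of a refinement of the fan of $R$ projects into a
single cone of that fan. We obtain a $G$-polytope $\widehat P$, which is
separated if $P$ is. Since no $\bar x$ lies in $V'$, the proper faces of
$P'$ remain faces. Hence
\begin{equation}\label{Slice}
 \widehat P\cap V'=P'.
\end{equation}

The new vertex $\widehat x$ on the ray through $\bar x$ can be taken
arbitrarily close to $\bar x$. The segment $[o,\widehat x]$ then meets $V'$
arbitrarily close to $x$. By Step~2 we may replace $x$ by this point of
intersection, so that
\[
 \widehat x=(\alpha_xx,(1-\alpha_x)o),\qquad\alpha_x>1.
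\]
For $x\in X(P')$, put $\alpha_x=1$ and $\widehat x=(x,0)$.

Let $\widehat T$ be $T$ on the vertices of $P$ and the identity on the other
vertices of $R$. For $x\in Z$, put
$\widehat T(\gamma\widehat x)=\gamma g_x\widehat x$. The new orbits are free
and distinct, so $\widehat T$ is a relabeling. Since $go=o$, we have
\begin{equation}\label{Labels}
 (\widehat Tw)''=w''\quad(w\in X(\widehat P)),\qquad
 (\widehat T\widehat x)'=\alpha_x\ell(x)\quad(x\in X(P')\cup Z).
\end{equation}
Define constants $c_o=0$ and $c_{\widehat x}=\alpha_xb_x$ for
$x\in X(P')\cup Z$. Call the remaining vertices \emph{low}, and give them
the constant $c_w=-N$, with $N$ large. Put $\widehat\psi_w(y)=\ip wy+c_w$.
Then
\begin{equation}\label{Convex}
 \psi_x(y')=\alpha_x^{-1}\widehat\psi_{\widehat x}(y)
 +(1-\alpha_x^{-1})\widehat\psi_o(y).
\end{equation}

We show that these constants are obstructing. Fix $y$ and put
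$t=\max_w\widehat\psi_w(y)$. Suppose that $\sum_w\lambda_w\widehat Tw=0$ for
convex coefficients $\lambda_w$ supported on active vertices. By
\eqref{Labels}, $\lambda$ belongs to the polytope
\[
 \Lambda=\Bigl\{\mu\geq0:\sum_w\mu_w=1,\ \sum_w\mu_ww''=0\Bigr\}.
\]
Let $\kappa$ be the least positive coordinate of any vertex of $\Lambda$. It
does not depend on $N$ or $y$.

Suppose that $\lambda$ is positive at a low vertex. Then so is some vertex
$\mu$ of $\Lambda$ whose support lies in that of $\lambda$. By
\eqref{Slice}, the point $u=\sum_w\mu_ww$ lies in $P'$. Since
$\ip x{y'}\leq t-b_x$ for $x\in X(P')$, we obtain
\[
 t=\sum_w\mu_w\widehat\psi_w(y)=\ip u{y'}+\sum_w\mu_wc_w
 \leq t+C'-\kappa N,
\]
where $C'$ does not depend on $N$ or $y$. This is impossible for
$N>C'/\kappa$.

Thus $\lambda$ is supported on $o$ and the vertices $\widehat x$, and not on
$o$ alone. If $\lambda_{\widehat x}>0$ for some $x\in Z$, the last
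components force $\lambda_o>0$, so $o$ is active. By \eqref{Convex}, we have
$\psi_x(y')\leq t$ for all $x$, with equality whenever
$\lambda_{\widehat x}>0$. But \eqref{Labels} gives
$\sum_x\lambda_{\widehat x}\alpha_x\ell(x)=0$, which contradicts
\eqref{Unbalanced}.
\end{proof}

\section{Proofs of Theorems~\ref{Main} and~\ref{General}}
\label{sec:Main}

In both theorems, condition~2 implies condition~3 by Lemma~\ref{Criterion},
and condition~3 contains condition~4.

\begin{proof}[Proof of Theorem~\ref{Main}]
Suppose that the Sylow $p$-subgroups are self-normalizing. A subgroup $H$ of
index prime to $p$ contains one of them, say $S$. The Frattini argument
gives $N(H)=H\,(N(H)\cap N(S))=H$. Thus $p$ divides $\nu(V)$ for every $V$.
By Lemma~\ref{Nonzero}, every separated pair has degree $1$ modulo $p$, and
Lemma~\ref{Criterion} gives condition~2.

Suppose that no Sylow subgroup is self-normalizing. Let $V$ be the space of
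functions $G\to\CC$ with zero sum, on which $G$ acts by left translation.
Then $V^G=0$. Each Sylow subgroup $S$ is the stabilizer of the function
$\mathbf1_S-|S|/|G|$, so $\nu(V)$ divides every index $|G:S|$ and equals
$1$. Part~1 of the proof of Theorem~\ref{Fixed} gives a nondegenerate
separated pair of degree zero. By Theorem~\ref{Linear} and \eqref{Data},
condition~4 fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{General}]
If $G$ is a $p$-group, apply Lemma~\ref{Nonzero} with $S=G$, and then
Lemma~\ref{Criterion}. Suppose that $G$ is not a $p$-group. By
Theorem~\ref{Linear}, it suffices to find a nondegenerate pair of degree
zero in some $V$ with $V^G=0$. We first make the degree a positive multiple
of $|G|$, and then cancel it along one edge.

Let $q$ be the least prime divisor of $|G|$, and let $p$ be another prime
divisor. Choose subgroups $C_q=\langle g\rangle$ and $C_p$ of these orders.
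Let $g$ act on $\CC$ by $\omega=e^{2\pi i/q}$, and let a generator of $C_p$
act on $\CC$ by $e^{2\pi i/p}$. Put
\[
 V=\bigl(\operatorname{Ind}_{C_q}^G\CC\bigr)^{\oplus2}\oplus
   \bigl(\operatorname{Ind}_{C_p}^G\CC\bigr)^{\oplus2}.
\]
Then $V^G=0$. Coset representatives give coordinates in which $G$ acts by
unitary monomial matrices.

There is a vector $x$ with $gx=\omega x$ whose coordinates all have modulus
$1$. Indeed, $g$ permutes the coordinate lines in cycles of length $q$ or
$1$. On a cycle of length $q$, take $\sum_{j=0}^{q-1}\omega^{-j}g^jz$, where
$z$ is a unit vector in one of its lines. A cycle of length $1$ corresponds
to a coset $\gamma C_q$ with $\gamma\in N(C_q)$. Since $q-1$ is prime to
$|G|$, the element $\gamma$ centralizes $C_q$. So $g$ acts on this line by
$\omega$, and any unit vector in it will do.

Let $\Omega$ be the finite set of all coordinates of points of $Gx$. For
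$n\in\{p,q\}$, choose a $C_n$-invariant polygon inscribed in the unit circle
such that distinct points of $\Omega$ lie in the interiors of cones over
distinct edges, and the cones over some orbit of edges miss $\Omega$. Apply
Lemma~\ref{Winding} for the group $C_n$ to an edge of that orbit. For any
$k_n\geq1$, we get a nondegenerate pair $(P_n,T_n)$ of degree $1-k_nn$, in
which $T_n$ fixes the ends of every edge whose cone meets $\Omega$. Write
$|G|=q^am$ with $q\nmid m$, and choose $k_q,k_p$ so that
\[
 m\mid1-k_qq,\qquad q^a\mid1-k_pp.
\]

Let $P\subset V$ be the free sum of the translates $\gamma P_n$, one in each
coordinate line, and put $T(\gamma v)=\gamma T_nv$. This is a nondegenerate
pair. Its map $L$ is the product of the maps of the polygons, so its degree
is
\[
 D=(1-k_qq)^{2|G|/q}(1-k_pp)^{2|G|/p},
\]
a positive multiple of $|G|$. Distinct points of $Gx$ lie in the interiors
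of cones over distinct facets of $P$, and $T$ fixes the vertices of these
facets.

Let $x'=e^{i\vartheta}x$, with $\vartheta>0$ so small that $x'$ lies in the
same open cone as $x$. Both points have stabilizer $H=G_x$, which is the
pointwise stabilizer of the rotation plane $\CC x$. Subdivide at $x$ and
then at $x'$; condition \eqref{Star} holds by the preceding paragraph. Let
$T$ fix the new vertices, so that $L$ is unchanged. The new vertices on the
rays through $x$ and $x'$ are joined by an edge. All cones containing this
edge lie in the original maximal cone containing $x$, so the edge satisfies
(i) and (ii) of Lemma~\ref{Winding}. That lemma with $k=D/|G:H|$ gives a
nondegenerate pair of degree zero.
\end{proof}

\section{Discussion and conclusion}

The difference between Theorems~\ref{Main} and~\ref{General} has a local
explanation. A relabeling cannot move a vertex whose stabilizer is
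self-normalizing. In a separated polytope, the boundary points fixed by a
self-normalizing Sylow subgroup lie in faces spanned by such vertices, and
this determines the degree modulo a prime. Without separation, these points
can be barycenters of faces whose vertices do move, and the obstruction
disappears. In both settings, restricting to linear constraints does not
enlarge the class of groups.

Two finer questions remain. First, Theorem~\ref{Fixed} does not classify all
individual real representations. For separated pairs, the condition
$\nu(V)\neq1$ is always sufficient, but it is not always necessary: the
action of $\Z_6$ on $\R\oplus\CC$ by $\operatorname{diag}(-1,e^{2\pi i/3})$
has $\nu(V)=1$ and $d=3$. Second, we have not optimized the dimension in
Theorem~\ref{Linear}. For $\Z_6$, our results place the least dimension of a
counterexample with constant data between $4$ and $44$.

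\end{document}
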